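\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\newcommand{\mE}{\mathbb E}
\newcommand{\mP}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\cN}{\mathcal N}
\newcommand{\bPhi}{\bar\Phi}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\pf}{\noindent{\bf Proof:} }
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}
\title{Maximin Multiple Testing Procedures Can Need\\ Infinitely Many Least Favorable Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rosset, Heller, Painsky and Aharoni construct maximin multiple testing procedures from one parameter value in the power objective and one in the error constraints. They leave open whether sparse solutions can be guaranteed. We show that they cannot, already for independent one-sided normal tests with strong control of the family-wise error rate (FWER) and average power guaranteed over a half-line of effects. For $K\ge2$ hypotheses and any level $\alpha$, a valid procedure that is most powerful at a common alternative has minimal power at most $1/K$. The approach therefore never certifies a larger maximin power, including two values reported for it. For $K=2$, any fixed single-test power in $(1/2,1)$ and all sufficiently small $\alpha$, no finite number of parameter values repairs this. The least favorable measures have unbounded support, and as one $p$-value decreases to zero, the maximin procedure reverses its decision on the other hypothesis infinitely many times.
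\end{abstract}

\section{Introduction}

A study is usually planned around a smallest effect of interest, with the understanding that larger effects will be easier to detect. For a single hypothesis with monotone likelihood ratio this is correct. The closest alternative is least favorable, and the Neyman--Pearson test against it is maximin.

With several hypotheses the error rate depends on the effects of the false nulls, so the maximin problem has infinitely many constraints. Rosset et al.\ \cite{RHPA} solve a reduced problem, with one parameter value in the objective and one in the constraints, and give sufficient conditions for its solution to be maximin. They check these conditions numerically for two and three normal means, and apply the resulting procedure to subgroup analyses. They also point out that they have no guarantee of sparsity. One might hope that their conditions hold for all normal means problems, or at least that a few more parameter values would always be enough.

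We show that both hopes fail for independent normal means, strong FWER control, and average power over a half-line of effects. In \S~\ref{sec:single} we prove that the reduced problem cannot certify a maximin power above $1/K$. When one effect is very large, a valid procedure that is optimal at the closest alternative stops rejecting all the other hypotheses.

Our main result, in \S~\ref{sec:two}, describes the actual maximin procedure for two hypotheses, when the single-test power is fixed in $(1/2,1)$ and $\alpha$ is small. Protecting power at a large effect raises the error rate at a still larger one. Correcting that error lowers the power further out, and this alternation never ends. The critical value for one statistic oscillates indefinitely as a function of the other, with an amplitude that does not decay.

Table \ref{tab} places the results next to the known ones. We discuss earlier work in \S~\ref{sec:related}, and the scope of the results in \S~\ref{sec:discuss}.

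\begin{table}[ht]
\centering
\caption{\label{tab}Where power is least favorable, for normal means with strong FWER control.}
\begin{tabular}{|l|l|}
\hline
Problem & Least favorable alternatives\\ \hline
One hypothesis, maximin power & The closest alternative\\
Two hypotheses, monotone procedures, minimax regret & Two points \cite{LD}\\
$K\ge2$ independent tests, maximin power above $1/K$ & Never the closest alone (\S~\ref{sec:single})\\
Two independent tests, fixed power in $(1/2,1)$, small $\alpha$ & An unbounded set (\S~\ref{sec:two})\\ \hline
\end{tabular}
\end{table}

\section{Single objective and maximin procedures}\label{sec:single}

\subsection{Problem formulation and notation}

We observe independent $X_k\sim N(\theta_k,1)$ with $\theta_k\ge0$, and test $H_k:\theta_k=0$ for $k=1,\dots,K$. This is the normal model of \cite{RHPA} with signs reversed. Write $\phi_\theta$ for the joint density, $\phi$ and $\Phi$ for the standard normal density and distribution function, $\bPhi=1-\Phi$, and $z=\Phi^{-1}(1-\alpha)$.

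A procedure $D$ selects, possibly at random, a set $S$ of hypotheses to reject. For nonempty $I$ let $N_I=\{\theta\ge0:\theta_k=0\ \text{for } k\in I\}$. We call $D$ {\em valid} if it has strong FWER control, that is,
\[
e_{I,D}(\theta):=\mP_\theta(S\cap I\ne\emptyset)\le\alpha\qquad\text{for all $I$ and all }\theta\in N_I .
\]
Let $r_D(\theta)=\mE_\theta|S|$. When all nulls are false, the average power is $r_D(\theta)/K$. Fix $\theta_0>0$ and put $\theta^0=(\theta_0,\dots,\theta_0)$. For $T=[\theta_0,B]^K$ or $T=T_\infty:=[\theta_0,\infty)^K$, define
\begin{equation}\label{value}
v(T)=\sup_{D\text{ valid}}\ \inf_{\theta\in T}r_D(\theta)/K .
\end{equation}
In the terminology of \cite{RHPA}, $T=\{\theta^0\}$ gives the {\em single objective} problem and $T=T_\infty$ the {\em maximin} problem.

Let $\beta=\Phi(\theta_0-z)$ be the power of a single unadjusted test. Then
\begin{equation}\label{bench}
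\beta\,\Phi(\theta_0)^{K-1}\le v(T)\le\beta .
\end{equation}
The upper bound is the Neyman--Pearson lemma. For the lower bound, reject $H_k$ when $X_k>z$ and all other statistics are positive. With $m$ true nulls, this rule has FWER at most $m2^{1-m}\alpha\le\alpha$.

\subsection{The Lagrangian and least favorable measures}

Let $\pi$ be a probability measure on $T$, and let $\mu_I$ be finite measures on the sets $N_I$, with total masses $|\mu_I|$. The {\em payoff} from rejecting $S$ at $x$ is
\[
\Lambda_S(x)=|S|\int\phi_\theta(x)\,d\pi-\sum_{I:\,I\cap S\ne\emptyset}\int\phi_\theta(x)\,d\mu_I .
\]
Put $J=\alpha\sum_I|\mu_I|+\int\max_S\Lambda_S(x)\,dx$. Every valid $D$ satisfies
\begin{equation}\label{chain}
\inf_T r_D\le\int r_D\,d\pi\le\int r_D\,d\pi+\sum_I\int(\alpha-e_{I,D})\,d\mu_I\le J .
\end{equation}
The third expression is the Lagrangian. We call the measures {\em least favorable} if $J=Kv(T)$. The following facts are standard. All proofs are in the appendices.

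\begin{prop}\label{dual}
The supremum in \eqref{value} is attained. Least favorable measures exist if $T$ is bounded. For any $T$, averaging least favorable measures over permutations keeps them least favorable. Given such measures, every optimal $D$ maximizes the payoff at almost every $x$, and satisfies $r_D=Kv(T)$ on $\supp\pi$ and $e_{I,D}=\alpha$ on $\supp\mu_I$.
\end{prop}

\subsection{The minimal power of single objective procedures}

\begin{thm}\label{thm1}
Let $K\ge2$, $0<\alpha<1$ and $\theta_0>0$, and let $D$ solve the single objective problem. Then $\limsup_{\theta_1\to\infty}r_D(\theta_1,\theta_2,\dots,\theta_K)\le1$ for all fixed $\theta_2,\dots,\theta_K$. In particular, the minimal average power of $D$ over $T_\infty$ is at most $1/K$.
\end{thm}

Theorem 3.1 of \cite{RHPA} has two conditions. The solution of the reduced problem must be valid at all parameter values, and its power must be smallest at the common alternative used in the objective.

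\begin{coro}\label{cor}
Suppose $K\ge2$ and $v(T_\infty)>1/K$. Then $v(T_\infty)<v(\{\theta^0\})$, and the two conditions cannot both hold at any common alternative in $[\theta_0,\infty)$. If $K>1/\alpha$, this applies to every $\theta_0>0$.
\end{coro}

\subsection{Example: two and three normal means}

For $\alpha=0.05$ and $\theta_0=2$, the maximin powers reported in \cite{RHPA} are $0.636$ for $K=2$ and $0.633$ for $K=3$.\footnote{Statements about \cite{RHPA} refer to its arXiv version. The journal version has a correction notice, which we have not seen.} By \eqref{bench}, the true values are at least $0.62$ and $0.60$, so Corollary \ref{cor} applies. We do not dispute the error control of the two procedures. But if they are valid, their guaranteed powers over the half-line are at most $1/2$ and $1/3$, and they are not maximin. A numerical check over a bounded range of effects need not reveal this.

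\section{The maximin procedure for two normal means}\label{sec:two}

Let $K=2$ and fix $\beta\in(1/2,1)$. As in a sample size calculation, we set $\theta_0=z+\Phi^{-1}(\beta)$. Define
\[
W=\Phi^{-1}(\beta)-\Phi^{-1}(2\beta-1)>0 .
\]

\begin{thm}\label{thm2}
For every $\beta\in(1/2,1)$ and $\eta\in(0,W/2)$ there is $\alpha_0>0$ such that the following hold for the maximin problem whenever $\alpha<\alpha_0$.
\begin{enumerate}
\item Least favorable measures exist. For every choice of them, both $\pi$ and $\mu_{\{1\}}+\mu_{\{2\}}$ have unbounded support.
\item $v([\theta_0,B]^2)>v(T_\infty)$ for every finite $B\ge\theta_0$.
\item There are nonempty open intervals $I_1<J_1<I_2<J_2<\cdots$, tending to infinity, with the following property. At almost every $(x_1,x_2)$ with $z+\eta<x_2<z+W-\eta$, every maximin procedure rejects both hypotheses if $x_1\in\bigcup_jI_j$, and rejects only $H_1$ if $x_1\in\bigcup_jJ_j$.
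\end{enumerate}
\end{thm}

By part 2, no finite grid of parameter values gives the maximin value. The band in part 3 is not a thin one. When $\theta_2=\theta_0$, the probability that $z<X_2<z+W$ is $1-\beta$, or $20\%$ in a study planned for $80\%$ power.

Here is the idea of the proof. When $\theta_1$ is large, $H_1$ is rejected and $H_2$ is rejected above a critical value $t(X_1)$. Validity keeps $t$ above $z$ on average. Since $H_2$ now needs only power $2\beta-1$, the power requirement keeps $t$ below $z+W$ on average. The Lagrangian makes $\theta_0(t-z)$ essentially the logarithm of a ratio of two mixtures of exponentials. Their exponents are the least favorable effects for error and for power. With bounded supports, $t$ can stay between the two limits only if the two largest exponents are equal.

Most of the work goes into excluding this coincidence. We show that $t$ first climbs slowly away from $z$, and we analyze its first turn. We then prove by induction along the half-line that the two kinds of exponents remain separated. The induction uses a tail bound to show that an exponent cannot influence $t$ long before $x_1$ reaches it, and Descartes' rule of signs to show that its influence cannot be delayed long after.

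\section{Related work on maximin procedures}\label{sec:related}

\subsection{Previous work on optimal FWER control}

Lehmann, Romano and Shaffer \cite{LRS} prove maximin properties of stepwise procedures under a monotonicity restriction. Heller, Krieger and Rosset \cite{HKR} find optimal weakly monotone procedures for two hypotheses. The closest structural result is by Li and Dong \cite{LD}. They consider minimax regret among monotone procedures for two normal statistics, over bounded planning sets, and prove that two scenarios are least favorable. Theorem \ref{thm2} shows that sparsity of this kind is lost in the unrestricted maximin problem on a half-line.

Without monotonicity, Rosenblum, Liu and Yen \cite{RLY} discretize a problem with two hypotheses and solve a linear program. Dubey and Huo \cite{DH} extend the computations of \cite{RHPA} for simple alternatives to larger $K$. Our results do not affect optimality for simple alternatives, where there are finitely many constraints.

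\subsection{Previous work on least favorable distributions}

The duality in Proposition \ref{dual} follows the classical treatment of composite testing problems \cite{KW,CK}. Elliott, M\"uller and Watson \cite{EMW} use approximate least favorable distributions to obtain nearly optimal tests. Our results concern exact optimality and are compatible with such approximations. Counting sign changes to study extremal measures is an established method \cite{Karlin,DYPS}. The endless switching in Theorem \ref{thm2} is reminiscent of chattering in optimal control \cite{Fuller}, although we use no result from that theory.

\section{Discussion and conclusion}\label{sec:discuss}

For independent normal means with FWER control and average power on a half-line, the approach of \cite{RHPA} cannot pass power $1/K$. For two hypotheses, fixed $\beta\in(1/2,1)$ and small $\alpha$, no extension of it to finitely many parameter values gives the exact maximin value. In that setting the maximin procedure violates weak monotonicity infinitely often, which adds an example to the debate on optimal but unreasonable tests \cite{PW}.

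This complexity buys little power. In the setting of Theorem \ref{thm2}, the simple monotone rule behind \eqref{bench} comes within $\alpha$ of the maximin value. The results thus support imposing monotonicity, or asking only for approximate optimality.

The constant $\alpha_0$ is not explicit, so at $\alpha=0.05$ we have established only the results of \S~\ref{sec:single}. We have not proved that the conditions of \cite{RHPA} hold at powers below $1/K$. Analogues of Theorem \ref{thm2} for $K\ge3$ and for the false discovery rate remain open.

\appendix

\section{Proofs for \S~\ref{sec:single}}

Throughout the appendices, $\ell_b(x)=e^{bx-b^2/2}$, $\ell=\ell_{\theta_0}$, and $Z$ is standard normal.

\subsection*{Proof of Proposition \ref{dual}}

Identify a procedure with its selection probabilities. Procedures then form a convex weak$^*$ compact set, on which $r_D(\theta)$ and $e_{I,D}(\theta)$ are affine and continuous. Both are also continuous in $\theta$. Hence an optimum exists, and the values of increasingly constrained relaxations converge to $v(T)$ when the parameters they use become dense.

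For a relaxation with finitely many parameters, Lagrange duality gives least favorable measures, because never rejecting is strictly feasible. They satisfy $\alpha\sum|\mu_I|\le K$. If $T$ is bounded, then along a subsequence $\pi$ converges weakly and each $\mu_I$ vaguely. The payoffs converge pointwise and $\max_S\Lambda_S\ge0$, so Fatou's lemma gives $J\le Kv(T)$ in the limit. Averaging is allowed because $J$ is convex and permutation invariant. The remaining claims follow from equality in \eqref{chain}. \done

\subsection*{Proof of Theorem \ref{thm1}}

Take symmetric least favorable measures. After division by $\phi_{\theta^0}(x)$, the payoff is $|S|-\sum_{I\cap S\ne\emptyset}C_I(x)$, where $C_I=\int(\phi_\theta/\phi_{\theta^0})\,d\mu_I$.

Suppose first that every $\mu_I$ is supported in $[0,\theta_0]^K$. Let $m$ be the mass of $\mu_{\{i\}}$ at the point with $\theta_k=\theta_0$ for all $k\ne i$. It does not depend on $i$. As $x_k\to\infty$ for all $k\ne i$, we have $C_{\{i\}}\to m/\ell(x_i)$, and every other $C_I$ tends to zero. So $H_i$ is eventually rejected if $\ell(x_i)>m$, and validity forces $m\ge\ell(z)>0$.

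Now $C_{\{i\}}\ge m/\ell(x_i)$ everywhere, so $H_i$ is rejected only if $x_i\ge z$. At the atom of mass $m$, its rejection probability equals $\alpha$. Therefore $D$ rejects each $H_i$ exactly when $x_i>z$, almost everywhere. Its FWER at the global null is $1-(1-\alpha)^K>\alpha$, a contradiction.

Hence some $\mu_I$ charges points with a coordinate above $\theta_0$. By symmetry, for each $i\ne1$ there is $I\ni i$ with $\mu_I\{\theta_1>\theta_0\}>0$. For this $I$, $C_I\to\infty$ as $x_1\to\infty$ with the other coordinates fixed. Every set containing $i$ then has negative payoff. By dominated convergence, $\mP_\theta(S\subseteq\{1\})\to1$. \done

\subsection*{Proof of Corollary \ref{cor}}

If the two values were equal, a maximin procedure would solve the single objective problem, contradicting Theorem \ref{thm1}. The reduced problem has finitely many constraints and atomless distributions, so randomization does not raise its value \cite{DWW}. If its solution is valid, it therefore solves our single objective problem at the chosen alternative. Its power there is at least $v(T_\infty)>1/K$, while its minimal power is at most $1/K$. Finally, rejecting everything with probability $\alpha$ shows that $v(T_\infty)\ge\alpha$. \done

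\section{Proof of Theorem \ref{thm2}}

Put $\kappa=\Phi^{-1}(\beta)$ and $\gamma=2\beta-1=\Phi(\kappa-W)$. We let $\alpha\to0$, so that $z\to\infty$ and $\alpha\asymp z^{-1}e^{-z^2/2}$. Positive constants $c,C$ depend only on $\beta$. All $o(1)$ terms are uniform in the points of the sample and parameter spaces under discussion.

\subsection{The critical values and a tail bound}

For now $T$ is any of the sets in \eqref{value} that has least favorable measures. Take these measures and an optimal $D$ to be symmetric. Regard $\mu_{\{2\}}$ as a measure $\mu$ on the values $b\ge0$ of the first mean, and put $\mu_0=|\mu_{\{1,2\}}|$. By \eqref{bench} and $J\le2$,
\[
\beta-\alpha\le v(T)\le\beta,\qquad|\mu|\le1/\alpha,\qquad\mu_0\le2/\alpha .
\]
Write $(x,y)$ for the data, and let
\[
A(x,y)=\int\ell_{\theta_1}(x)\ell_{\theta_2}(y)\,d\pi,\qquad H(x)=\int\ell_b(x)\,d\mu(b).
\]
Relative to the global null density, the payoffs of $\{1\}$, $\{2\}$ and $\{1,2\}$ are
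\[
A-H(y)-\mu_0,\qquad A-H(x)-\mu_0,\qquad 2A-H(x)-H(y)-\mu_0 .
\]
Let $s(x)$ be the probability of rejecting a true $H_2$ given $X_1=x$, and let $f(b)=\mE s(b+Z)$. Thus $f\le\alpha$ on $[0,\infty)$, with equality on $\supp\mu$. Also $\mu\ne0$, since otherwise $f(b)\to1$.

Define continuous functions $t^-\le t^+$ by $A(x,t^-(x))=H(x)$ and $A(x,t^+(x))=H(x)+\mu_0$. Almost everywhere, every optimal procedure rejects $H_2$ if $y>t^+(x)$ and retains it if $y<t^-(x)$. If $x<t^-(y)$, it retains $H_1$, and rejects $H_2$ exactly when $y>t^+(x)$.

Let $\nu$ be the sum of $\alpha\mu$ and the law of $\max(\theta_1,\theta_2)$ under $\pi$. Let $g(x)=\int e^{-(x-\lambda)^2/2}d\nu(\lambda)\le2$.

\begin{lem}\label{tail}
For $x\ge10z$ and $u\ge0$, $\ \nu[x+u,\infty)\le Ce^{-cu}g(x)$.
\end{lem}

\pf Replace $D$ by the Bonferroni procedure on $\{\max(X_1,X_2)>x\}$, and put $E_\lambda=e^{-(x-\lambda)^2/2}$. Consider a point of $\supp\pi$ with larger coordinate $a$. If $a<x$, then $r_D$ falls by at most $4E_a$. If $a\ge x$, then $r_D$ changes from at most $2\beta$ to at least $1+\beta-o(1)-2E_a$.

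Next let $b\in\supp\mu$. If $b<x$, then $f(b)$ rises by at most $\alpha E_b+\bPhi(x)$. If $b\ge x$, it changes from $\alpha$ to at most
\[
\alpha/2+\int_{-\infty}^xs(w)\phi(w-b)\,dw\le\alpha/2+E_bf(x)\le\alpha/2+\alpha E_b .
\]
The error at the global null rises by at most $2\bPhi(x)$. The Lagrangian cannot increase, so $c\,\nu[x,\infty)\le Cg(x)+6\bPhi(x)/\alpha$. The last term is $o(E_{\theta_0})$, and $E_{\theta_0}\le g(x)+\nu[x,\infty)$. This proves the case $u=0$.

It follows that $G(x)=\int_x^\infty g\le\sqrt{2\pi}\,\{\nu[x,\infty)+g(x)\}\le Cg(x)$. Since $G'=-g$, we get $G(x+u)\le e^{-cu}G(x)$. Finally, $\nu[x+u,\infty)\le G(x+u)$. \done

The lemma makes the measures $\pi$ for $T=[\theta_0,B]^2$ tight as $B\to\infty$. The limit argument of Proposition \ref{dual} then gives least favorable measures for $T_\infty$.

\subsection{The procedure near the closest alternative}

\begin{lem}\label{near}
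Let $h=z^{-20}$.
(a) If $\theta\in T_\infty$ and $0<|\theta-\theta^0|\le z/2$, then $r_D(\theta)>r_D(\theta^0)$, so $\theta\notin\supp\pi$.
(b) Every unit interval in $[0.6z,1.4z]$ contains an $x$ with $t^-(x)\le z+2h$ and $t^+(x)\ge z-2h$.
(c) $\mu_0\le2A(0.6z+1,z+1)$.
\end{lem}

\pf Let $D_2$ indicate rejection of $H_2$. Since $f(\theta_0)\le\alpha$ and $\mE_{\theta^0}D_2\ge\beta-\alpha$,
\[
\mE_{\theta^0}\big[(1\{X_2>z\}-D_2)(1-\ell(z)/\ell(X_2))\big]\le\alpha .
\]
The integrand is nonnegative. Let $\mathcal B$ be the event that $D$ disagrees with the unadjusted test on some $H_k$ with $|X_k-z|\ge h$. Then $\mP_{\theta^0}(\mathcal B)\le2\alpha/h$. By Cauchy--Schwarz, $\mP_\theta(\mathcal B)\le e^{-z^2/9}$ whenever $|\theta-\theta^0|\le z/2$.

In this ball, $r_D(\theta)$ and its gradient $\mE_\theta[|S|(X-\theta)]$ are therefore within $o(1)$ of $\Phi(\theta_1-z)+\Phi(\theta_2-z)$ and its gradient. The gradient gives (a) for $|\theta-\theta^0|\le1$, and the value gives it elsewhere. If (b) failed on $[w,w+1]$, then $\mP_{(w,\theta_0)}(\mathcal B)\ge ch$. Likewise, $D$ must make rejections on part of $[0.6z,0.6z+1]\times[z,z+1]$. A rejection requires $2A\ge\mu_0$, which gives (c). \done

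Let $\pi_0=\pi\{\theta^0\}$ and $b_*=\theta_0+2z^{-9}$. The {\em inner part} of the measures consists of the atom $\pi_0$, the mass $\mu_0$, and $\mu$ restricted to $[0,b_*]$. The rest is the {\em outer part}. Let $H_0$ be the inner part of $H$. When $\pi_0>0$, define convex functions $\sigma^\pm$ by
\[
\pi_0\ell(x)\ell(\sigma^-(x))=H_0(x),\qquad\pi_0\ell(x)\ell(\sigma^+(x))=H_0(x)+\mu_0 .
\]

\begin{lem}\label{inner}
Suppose $\pi_0\ge1-e^{-z^5}$. Then $\supp\mu$ misses $(b_*,8z^2]$, and it misses $(b_*,\infty)$ if $\pi_0=1$. Moreover, with $\delta=e^{-Cz^2}$:
\begin{itemize}
\item $\sigma^\pm=z+o(1)$ on $[0.8z,1.2z]$;
\item $\sigma^\pm\ge z-1$ and $(\sigma^\pm)'\le2z^{-10}$ on $[0,\infty)$;
\item $\sigma^\pm\ge z+\delta$, $(\sigma^\pm)'\ge\delta$ and $\sigma^+(x)-\sigma^-(x)\le e^{-czx}$ on $[3z^2,\infty)$.
\end{itemize}
\end{lem}

\pf Call a quantity negligible if it is $O(e^{-cz^4})$. Define $\tau^\pm$ like $\sigma^\pm$, with $H$ in place of $H_0$. On $[-10z^2,10z^2]^2$, $A$ equals $\pi_0\ell(x)\ell(y)$ up to negligible relative error. On that square, $D$ thus follows the critical values $\tau^\pm$ up to negligible shifts.

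By Lemma \ref{near}(c), $\mu_0\le e^{-cz^2}A(x,z-1)$ for $x\in[0.7z,1.4z]$. So $\tau^\pm=z+O(h)$ at the points of this range given by (b). By convexity, $\tau^\pm=z+O(h)$ and $(\tau^\pm)'=O(h/z)$ on $[0.8z,1.2z]$, and $\tau^-\ge z-1/2$ on $[-10z^2,10z^2]$.

The measure $\ell_b(x)d\mu(b)/H(x)$ has mean $\theta_0\{1+(\tau^-)'(x)\}$ and variance $\theta_0(\tau^-)''(x)$. At some $x$ these are $\theta_0+O(h)$ and $O(h)$. Hence there is $b_0\in\supp\mu$ within $z^{-9}$ of $\theta_0$.

Put $p=\mu_0/H(z-1)\le e^{-cz^2}$ and $\tilde f(b)=\mE\bPhi(\tau^+(b+Z))$. In the square, if $x<z-1$ then $x<t^-(y)$, so the critical value is $t^+(x)$. If $x\ge z-1$, then $\tau^+(x)-\tau^-(x)\le p/\theta_0$. Therefore, up to negligible terms,
\begin{equation}\label{ff}
\tilde f(b)\le f(b)\le(1+z^2p)\tilde f(b)\qquad(0\le b\le8z^2).
\end{equation}
If $\pi_0=1$, this holds for all $b\ge0$. We need two properties of $\tilde f$.

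{\em Concavity.} The function $V=-\log\bPhi(\tau^+)$ is convex. The Brascamp--Lieb inequality \cite[Theorem 4.1]{BL} states that a density proportional to $e^{-U}$ with $U''>0$ has variance at most $\mE(1/U'')$. Apply it to $U(x)=V(x)+(x-b)^2/2$. With expectation under that density,
\[
(\log\tilde f)''(b)\le-\mE[V''/(1+V'')]\le0 .
\]
For $x\in[z-3,z-2]$, the term $\mu_0$ has share at least $pe^{z/2}$ in $H(x)+\mu_0$. Its exponent is $0$, while the mean exponent is about $\theta_0$. The variance formula gives $V''\ge\tau^+(\tau^+)''\ge pe^{z/2}$ there. This interval has probability at least $c$ when $|b-\theta_0|\le1$. For such $b$, therefore, $(\log\tilde f)''\le-cpe^{z/2}$.

{\em Variation.} At the global null both hypotheses are rejected with probability at most $\bPhi(z-1)^2+o(\alpha)=o(\alpha)$. Hence $2f(0)\le\alpha+o(\alpha)$. So $\tilde f(0)\le0.6\alpha$, whereas $\tilde f(b_0)\ge0.9\alpha$. Interpolate $\tilde f$ at $n=\lceil100z^2\rceil$ equally spaced points of an interval of length $w$ in $[0,3z]$. Since $|\tilde f^{(n)}|\le\sqrt{n!}$, the remainder on $[0,3z]$ is at most $(3z)^n/\sqrt{n!}=o(\alpha)$. The absolute values of the Lagrange basis polynomials sum to at most $(17z/w)^n$ there. So on that interval
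\begin{equation}\label{osc}
\max\tilde f-\min\tilde f\ge0.1\,\alpha\,(w/17z)^n .
\end{equation}

By \eqref{ff}, in its range $\log(\tilde f/\alpha)$ is at most $e_*$, and it is at least $-e_*$ on $\supp\mu$, where $e_*$ is $z^2p$ plus a negligible term. Suppose that it is at least $-e_*$ at $b_0+z^{-9}$. By concavity it then lies in $[-e_*,e_*]$ throughout $[b_0,b_0+z^{-9}]$. This contradicts \eqref{osc} if $p\le e^{-z^3}$, and the bound on the second derivative if $p>e^{-z^3}$. So beyond $b_0+z^{-9}$ it is decreasing and below $-e_*$. This proves the claims on $\supp\mu$.

By \eqref{osc}, $\tilde f(2z)-\tilde f(3z)\ge e^{-Cz^2}$. By convexity of $\tau^+$, this difference is at most $z\max\{(\tau^+)'(z^2),0\}$ plus a negligible term. Hence $(\tau^+)'\ge e^{-Cz^2}$ on $[z^2,\infty)$. Also $\tau^+(2z^2)\ge z$, since otherwise $f(1.5z^2)>\alpha$.

On $[0,3z^2]$, the exponents beyond $8z^2$ contribute negligibly, so $\sigma^\pm-\tau^\pm$ is negligible. The listed properties now follow from convexity, from $(\sigma^\pm)'\le b_*/\theta_0-1$, and from $\sigma^+-\sigma^-\le\mu_0/H_0$ and $(\sigma^-)'\ge(\sigma^+)'$. \done

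Define $L>z$ by $\sigma^+(L)=z+W/2$, so that $L\ge z^9$. Let $D_0$ be a symmetric procedure that maximizes the payoff of the inner part alone, and let $f_0$ be its error function. Its critical value lies between $\sigma^-$ and $\sigma^+$. If $\theta\in T_\infty$, $|\theta-\theta^0|>z/2$ and $\max\theta\le L$, then $\max\theta\ge4z/3$ and
\begin{equation}\label{slack1}
r_{D_0}(\theta)\ge1+\Phi(\kappa-W/2)-o(1)\ge2\beta+c .
\end{equation}
Also
\begin{equation}\label{slack2}
f_0(b)\le\bPhi(z+\delta/2)+2\bPhi(z^2)\le\alpha(1-\delta)\qquad(b\ge8z^2).
\end{equation}

From now on $T=T_\infty$. Let $\nu_1$ be the outer part of $\nu$.

\begin{lem}\label{outer}
The hypothesis of Lemma \ref{inner} holds. Moreover, $|\nu_1|\le e^{-cz^3}e^{-(L-z^3-\theta_0)^2/2}$ and $\supp\nu_1\subset(L-2z^3,\infty)$.
\end{lem}

\pf Let $D^\circ$ be a symmetric single objective solution. By Lemma \ref{inner} its measures have no outer part, so it satisfies \eqref{slack1} for $\max\theta\le z^9$. It is valid, so $\int r_{D^\circ}d\pi\le2v(T_\infty)\le r_{D^\circ}(\theta^0)$ by \eqref{chain}. With Lemmas \ref{near}(a) and \ref{tail}, this gives $1-\pi_0\le C\nu(z^9,\infty)\le Ce^{-cz^9}$.

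Now $D$ maximizes the whole Lagrangian and $D_0$ maximizes its inner part. So the outer part is at least as large at $D$ as at $D_0$:
\[
\int_{\rm outer}\{r_{D_0}-2v(T_\infty)\}\,d\pi+2\int_{\rm outer}(\alpha-f_0)\,d\mu\le0 .
\]
By \eqref{slack1}, \eqref{slack2} and Lemma \ref{tail}, $|\nu_1|\le3\delta^{-1}\nu(L,\infty)\le e^{-cz^3}g(L-z^3)$. The outer part contributes at most $|\nu_1|$ to $g$. At $x=L-z^3$, the inner part contributes at most $e^{O(z^2)}e^{-(x-\theta_0)^2/2}$, because $\sigma^+(x)=z+O(1)$. The bound on $|\nu_1|$ follows.

This bound gives $t^\pm=\sigma^\pm+O(e^{-cz^3})$ on $[0.8z,L-z^3]$. So \eqref{slack1} and \eqref{slack2} hold for $D$ itself at parameters up to $L-2z^3$. Those parameters cannot be support points. \done

\subsection{Reduction to one dimension}

Let $\cP$ be the set of larger coordinates of the outer points of $\supp\pi$, and let $\cN$ be the outer part of $\supp\mu$. Both sets are closed. Define
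\[
\bar A(x)=\int_{\theta_1\ge\theta_2}\ell_{\theta_1}(x)\ell_{\theta_2}(z)\,d\pi,\qquad
\xi=\frac1{\theta_0}\log\frac H{\bar A},\qquad q=\Phi(\kappa-\xi)-\gamma,\qquad Q(u)=\mE q(u+Z).
\]
Thus $q=0$ when $\xi=W$, and $q=1-\beta$ when $\xi=0$.

\begin{lem}\label{far}
We have $t^+(u)\le5z+Cu/z$ for $u\ge0$, and $\min\theta=\theta_0+o(1)$ on $\supp\pi$. Moreover:
\begin{itemize}
\item[(a)] $\Phi(\theta_0-t^\pm(x))=\gamma+q(x)+o(1)$ for $x\ge z^2$.
\item[(b)] $Q(u)\ge-o(1)$ for $u\ge2z^2$, and $Q(a)=o(1)$ for $a\in\cP$.
\item[(c)] For fixed $\epsilon>0$, $\mP\{\xi(u+Z)\le-\epsilon\}=o(1)$ for $u\ge2z^2$.
\item[(d)] Within distance $2$ of each $b\in\cN$ there is a point where $\xi\le o(1)$.
\end{itemize}
\end{lem}

\pf For $u\ge\theta_0$, the power requirement at $(u,\theta_0)$ gives
\begin{equation}\label{pw}
\mE\Phi(\theta_0-t^-(u+Z))\ge\gamma-o(1).
\end{equation}
Choose a constant $r$ with $3\bPhi(r)<\gamma/2$. For $u\ge2z$, \eqref{pw} at $u+r$ yields a point of $[u,u+2r]$ where $t^-\le\theta_0+r$. Hence $H(u)\le A(u+2r,\theta_0+r)$. Points with $\theta_1\ge4u$ contribute at most $1$ to the right side, and $A(u,\theta_0+r)\ge2/\alpha$. So
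\[
H(u)+\mu_0\le3e^{8ru}A(u,\theta_0+r).
\]
Since $\partial_y\log A\ge\theta_0$, the bound on $t^+$ follows. For $0\le u\le2z$, it follows from $H(u)+\mu_0\le e^{3z^2}\le\pi_0\ell(u)\ell(5z)$.

For $x\ge z^2$ we have $\mu_0=o(A(x,0))$, so $t^+(x)-t^-(x)=o(1)$ unless $t^+(x)\le0$. Also, $f(u)\le\alpha$ implies
\begin{equation}\label{sz}
\mP\{t^+(u+Z)\le z-\epsilon\}\le\alpha/\bPhi(z-\epsilon)=o(1).
\end{equation}
Let $(a,\theta_2)\in\supp\pi$ be outer, with $a\ge\theta_2$. By the bound on $t^+$, $H_1$ is rejected there with probability $1-o(1)$. Hence $\mE\Phi(\theta_2-t^+(a+Z))\le\gamma+o(1)$. For fixed $\epsilon>0$, the ratio $\Phi(w+\epsilon)/\Phi(w)$ is bounded away from $1$ on $w\le\kappa+1$. Comparison with \eqref{pw} and \eqref{sz} shows that $\theta_2=\theta_0+o(1)$, and that \eqref{pw} is an equality at $a$ up to $o(1)$.

For $y\le x$, the points with $\theta_1\ge\theta_2$ contribute at least half of $A(x,y)$. So
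\[
\log A(x,y)=\log\bar A(x)+(\theta_0+o(1))(y-z)+O(1).
\]
This proves (a), and with it (b) and (c).

At $b\in\cN$, $f$ has a maximum equal to $\alpha$. The inequality $f''(b)\le0$ reads $\mE[Z^2s(b+Z)]\le\alpha$, so $\mE[s(b+Z);|Z|\le2]\ge3\alpha/4$. Thus $\bPhi(t^-(x))\ge3\alpha/4$ at some $x$ within distance $2$ of $b$. This gives (d). \done

View $\bar A$ and $H$ as mixtures of exponentials $e^{\lambda x}$. Call a collection of terms {\em minor} at $x$ if its share of $\bar A(x)+H(x)$ is $O(e^{-z^{5/4}})$. Deleting minor terms changes $q(x)$ by $o(1)$. Indeed, if $|\xi|\le z^{1/5}$, both mixtures change by a factor $1+o(1)$. Otherwise the larger one does, and $\xi$ remains large with the same sign.

Let $M(x)$ be the lowest median of the exponent $\lambda$, with terms weighted by their values at $x$. It is nondecreasing in $x$. Put $d=z^{2/3}$. For $x\ge10z$,
\begin{align}
&\text{exponents above $x+d$ are minor at $x$;}\label{lead}\\
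&\text{exponents outside $[M(x-d)-d,\ M(x+d)+d]$ are minor at $x$.}\label{med}
\end{align}
For \eqref{lead}, note that $\alpha\ell_{\theta_2}(z)\asymp1/z$ in $\bar A$. Lemma \ref{tail} then bounds the share by $Cze^{-d^2/2}$. For \eqref{med}, a shift of $x$ by $d$ changes the relative weight of exponents at distance at least $d$ by a factor of at least $e^{d^2}$.

\subsection{Separation of the two supports}

Choose $C_0$ so that $q\le21\epsilon$ implies $\xi\ge W-C_0\epsilon$ for all small $\epsilon$. Fix a large constant $\Delta$, then a small $\epsilon>0$, and then take $\alpha$ small. Call $a\in\cP$ {\em good} if its distance from $\cN$ is at least $\Delta$, and $\xi\ge W-C_0\epsilon$ at some point within distance $1$ of $a$. We call such a point a {\em marker} of $a$.

\begin{prop}\label{sep}
Every $a\in\cP$ is good.
\end{prop}

\pf {\em Step 1: the first turn.} Write $\bar A=\bar A_0+\bar A_1$ and $H=H_0+H_{\rm out}$ for the inner and outer parts. The logarithms of $\bar A_1/\bar A_0$ and $H_{\rm out}/H_0$ increase at rate at least $z^8$. Let $x_-\le x_+$ be their zeros, with $+\infty$ assigned to an absent outer part. By Lemma \ref{outer}, $x_-\ge L-z^3$.

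Replacing each sum by its larger part changes $\xi$ by $O(1/z)$. Up to this error, $\xi$ equals $\sigma^--z$ to the left of $x_-$. It is monotone on $[x_-,x_+]$, with slope at least $z^6$ in absolute value. To the right of $x_+$ it equals $\theta_0^{-1}\log(H_{\rm out}/\bar A_1)$.

Since $\sigma^-$ increases to infinity with slope $o(1)$, Lemma \ref{far}(b) gives $x_-<\infty$ and $\xi(x_-)\le W+o(1)$. Also $\xi\ge W/3$ on $[L-3z^3,x_-]$. Parts (b) and (c) of that lemma then give $x_+-x_-\le C$.

The point in Lemma \ref{far}(d) must lie to the right of $x_-$, so $\cN\subset[x_--2,\infty)$. If it lies before $x_+$, the monotone piece is decreasing and $\xi(x_+)\le o(1)$. Thus each $b\in\cN$ has a point of $[x_+,\infty)$ within distance $C$ at which $\xi\le o(1)$. We call it a marker of $b$.

By Lemma \ref{far}(c), $H_{\rm out}$ has share at least $e^{-2z}$ somewhere in $[x_+,x_++1]$. Its exponents are at least $x_--2$, so
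\begin{equation}\label{first}
M(x_-+2d)\ge x_--d .
\end{equation}
Moreover, both $\cP$ and $\cN$ have points below $x_-+3d$. Otherwise, by \eqref{lead}, all of $\bar A$ or all of $H$ would be minor on $[x_++1,x_++d]$, contradicting (b) or (c).

We claim that $\min\cP\ge x_--C_1z$ for a large constant $C_1$. Suppose that $(a,\theta_2)\in\supp\pi$ is outer, with $\theta_2\le a<x_--C_1z$. For $z^8\le x\le x_--1$ and $|y|\le z^2$, the outer parts of $A(x,y)$ and $H(x)$ have relative size $O(e^{-z^7})$. In this region $D$ rejects $H_1$, and its critical value for $H_2$ is $\sigma^+(x)+O(e^{-z^7})$. So for $u\in\{a,a+1\}$,
\[
r_D(u,\theta_2)=1+\mE\Phi(\theta_2-\sigma^+(u+Z))+O(e^{-C_1^2z^2/3}).
\]
Near $a$ we have $\sigma^+=z+O(1)$, and $(\sigma^+)'\ge\delta$ beyond $3z^2$. The expectation thus falls by at least $c\delta$ from $a$ to $a+1$. For large $C_1$ this gives $r_D(a+1,\theta_2)<r_D(a,\theta_2)=2v(T_\infty)$, which is impossible.

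{\em Step 2: points $a\le x_-+10d$ are good.} On $[x_+,x_-+11d]$, use the outer parts only and delete the exponents above $x_-+12d$, which are minor. The remaining exponents of $H$ are at least $x_--2$, and those of $\bar A$ are at least $x_--C_1z$. So the resulting version of $\xi$ has slope between $-o(1)$ and $2C_1$.

Apply Lemma \ref{far}(b) at $x+r$, where $r\to\infty$ slowly. The lower bound on the slope gives $q(x)\ge-o(1)$ on $[x_+,x_-+10.5d]$. By Step 1, the same holds on $[3z^2,x_+]$. Since $Q(a)=o(1)$, we get $\mE|q(a+Z)|=o(1)$, and $a$ has a marker.

If some $b\in\cN$ were within $\Delta$ of $a$, the upper bound on the slope would give $q\ge c$ on an interval of length $W/(4C_1)$ starting at the marker of $b$. This contradicts $\mE|q(a+Z)|=o(1)$.

{\em Step 3: exponents are not delayed.} Suppose that all points of $\cP$ up to some $X\ge x_-+10d$ are good. We show that
\begin{equation}\label{lag}
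M(\lambda+\epsilon z)\ge\lambda-\epsilon z\qquad\text{for }\lambda\in\cP\cup\cN\text{ with }x_-+3d<\lambda\le X .
\end{equation}
Divide the points of $\cP\cup\cN$ up to $\lambda$ into maximal runs $G_1<\dots<G_k$ from the same set. Consecutive runs are at least $\Delta$ apart, and $k\ge2$ by Step 1. Let $x_j$ be a marker of $\min G_j$, and $x_\lambda$ a marker of $\lambda$. For large $\Delta$, we have $x_+\le x_2<\dots<x_k\le\lambda+C$.

Suppose that \eqref{lag} fails. By \eqref{med}, exponents of at least $\lambda-\epsilon z/2$ are minor on $[x_+,\lambda+\epsilon z/2]$. Work on this interval, using outer parts only and deleting those exponents.

Put $\zeta=\xi$ if $\lambda\in\cP$, and $\zeta=W-\xi$ if $\lambda\in\cN$. Then $\theta_0\zeta=\log(U/V)$, where $U$ is a positive mixture with exponents in $G_{k-1},G_{k-3},\dots$, and $V$ is one with exponents in $G_k,G_{k-2},\dots$. Up to $o(1)$, we have $\zeta\ge W-C_0\epsilon$ at $x_\lambda,x_k,x_{k-2},\dots$, and $\zeta\le C_0\epsilon$ at $x_{k-1},x_{k-3},\dots$, down to index $2$. Write $U=U_{\rm old}+U_{k-1}$ and $V=V_{\rm old}+V_k$, separating the last run of each.

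We use Descartes' rule in the following form \cite{Karlin}: for a compactly supported signed measure $\omega$, the function $\int e^{\lambda x}d\omega(\lambda)$ has no more sign changes than $\omega$. It implies that $U_{k-1}(x_k)\ge U_{\rm old}(x_k)$. This is trivial for $k\le3$, where $U_{\rm old}=0$. If it failed for $k\ge4$, then $U\le2U_{\rm old}$ to the left of $x_k$. So $U_{\rm old}-e^{\theta_0W/2}V$ would alternate in sign at $x_2,\dots,x_k$, giving $k-2$ sign changes. Its coefficients omit $G_{k-1}$ and have at most $k-3$.

Consequently, for $x\ge x_k$,
\[
\zeta=\min(\zeta_1,\zeta_2)+o(1),\qquad
\zeta_1=\frac1{\theta_0}\log\frac{U_{k-1}}{V_{\rm old}},\qquad
\zeta_2=\frac1{\theta_0}\log\frac{U_{k-1}}{V_k}.
\]
Here $\zeta_1'\ge\Delta/\theta_0$ and $\zeta_2'\le-\Delta/\theta_0$, and a zero denominator gives the value $+\infty$.

If $V_k=0$, consider the interval $[\lambda+\epsilon z/4,\lambda+\epsilon z/2]$. If $V_k\ne0$, then $x_\lambda-x_k\ge\epsilon z/2-C$, and we consider the middle third of $[x_k,x_\lambda]$. In either case, on an interval of length at least $\epsilon z/7$,
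\[
\zeta\ge W-C_0\epsilon+\Delta\epsilon/7\ge W+2\epsilon,
\]
provided that $\Delta\ge7(C_0+2)$. This contradicts Lemma \ref{far}(b) if $\lambda\in\cP$, and Lemma \ref{far}(c) if $\lambda\in\cN$. So \eqref{lag} holds.

{\em Step 4: from $X$ to $X+1$.} Let $a\in\cP\cap(X,X+1]$ and $m=M(a-2d)$. By \eqref{first}, $m\ge x_--d$. No exponent lies in $(m+\epsilon z,a-3\epsilon z)$, since it would violate \eqref{lag}. By \eqref{lead} and \eqref{med}, on $[a-d,a+d]$ we may delete all exponents outside $[m-d,a+2d]$. Split those that remain at $a-3\epsilon z$ into a lower and an upper cluster. Each has diameter at most $4\epsilon z$.

In each of $\bar A$ and $H$, replace the sum of the two clusters by the larger of them. This defines a function $q^*$ on the whole line, with $q^*=q+o(1)$ on $[a-d,a+d]$. Neither mixture has been deleted entirely, by Lemma \ref{far}(b),(c). Each switches from the lower to the upper cluster at most once. Between the two switches their ratio is monotone, and elsewhere the corresponding $\xi$ has slope at most $4\epsilon$ in absolute value. So either $(q^*)'\ge-2\epsilon$ almost everywhere, or $(q^*)'\le2\epsilon$ almost everywhere.

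The two cases are mirror images, and we treat the first. The function $\psi(x)=q^*(x)+2\epsilon(x-a)$ is nondecreasing. By Lemma \ref{far}(b), $\Psi(u)=\mE\psi(u+Z)$ satisfies $\Psi(a)=o(1)$ and $\Psi(a-1)\ge-2\epsilon-o(1)$. So at some $u\in[a-1,a]$,
\[
|\Psi(u)|\le3\epsilon,\qquad\Psi'(u)=\int\phi(x-u)\,d\psi(x)\le3\epsilon .
\]
Also $|\psi(u)-\Psi(u)|\le\int\bPhi(|x-u|)\,d\psi(x)\le4\epsilon$. It follows that
\[
|q^*(x)|\le7\epsilon+\frac{3\epsilon}{\phi(|x-a|+1)}+2\epsilon|x-a| .
\]
At $x=a$ this is below $20\epsilon$, so $a$ is its own marker. For $|x-a|\le\Delta+2$ it is below $(1-\beta)/2$, once $\epsilon$ is small. A point of $\cN$ within $\Delta$ of $a$ would give $q\ge1-\beta-o(1)$ somewhere in this range, by Lemma \ref{far}(d). Hence $a$ is good.

All error terms are uniform in $X$. One choice of $\Delta$, $\epsilon$ and $\alpha_0$ therefore serves at every step of the induction. \done

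\subsection{Completion of the proof}

If $\sup\cN>\sup\cP$, then $\xi(x)\to+\infty$ as $x\to\infty$, contradicting Lemma \ref{far}(b). If $\sup\cN<\sup\cP$, then $\xi(x)\to-\infty$, contradicting Lemma \ref{far}(c). The suprema are therefore equal. The two sets are closed, nonempty and, by Proposition \ref{sep}, disjoint. So both suprema are infinite. Averaging over permutations preserves bounded support, so part 1 holds for all least favorable measures.

If $v([\theta_0,B]^2)=v(T_\infty)$, then least favorable measures for $[\theta_0,B]^2$ would be least favorable for $T_\infty$. Part 1 excludes this, which proves part 2.

For part 3, take $C_0\epsilon<\eta/2$. By Lemma \ref{far}(a), $t^+<z+\eta$ at the markers of $\cN$, and $t^->z+W-\eta$ at the markers of $\cP$. Both sets of markers are unbounded, and by continuity each inequality holds on an interval around its marker. For $x_2$ in the stated band we have $t^+(x_2)\le6z$, so $H_1$ is rejected throughout these intervals. \done

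\end{document}
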